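# The Permanence Needed to Predict Drifting Algebraic Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A drifting concept can be predicted only if it stays in force for some minimum time, its permanence. We determine how much permanence is needed for concepts generated by algebraic recurrences with hidden state. Such a recurrence has $d$ hidden variables and $n$ unknown parameters. Each step may use rational functions of bounded degree and a bounded number of equality tests, and may depend on the position in a known way. Values are exact algebraic numbers, and learners are computable but need not be efficient.

Every such class is learnable with constant permanence. One learner, which is not told the permanence $p$, errs on a fraction $O((n/p)^{1/(d+1)})$ of every interval of length $p$. For $p\ge n$, a class of position-dependent quadratic recurrences shows that this is optimal up to a factor independent of $n$ and $p$. For arbitrarily corrupted data and probabilistic learners, the optimal excess error is the square root of this rate, up to a logarithmic factor.

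For recurrences which do not depend on the position but use tests, the worst-case exponent lies between $1/(d+1)$ and $1/(d-4)$ when $d\ge6$. For quadratic recurrences with constant coefficients and no tests, the least permanence permitting learning is $2^{\Theta(d)}$. For rational linear recurrences of order $d$ it is $2d+1$.

## 1 Introduction

A learner which observes a changing source has only a limited time to exploit each regularity that it finds. Case, Jain, Kaufmann, Sharma and Stephan [3] measure this time by the *permanence* of the drift, and ask how much permanence is necessary and sufficient for natural classes of concepts. They show that constant permanence suffices for finite classes of binary functions, for polynomials of bounded degree and for linear recurrences of bounded order. Their arguments count the possible behaviors on an interval, or lower the dimension of a linear space at each error.

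Here we treat recurrences which are nonlinear and whose state is hidden from the learner. Neither argument applies to them. After $t$ steps the observed value can have degree exponential in $t$ as a function of the unknowns. One observation may therefore leave exponentially many separate candidates, and the usual bounds on zero patterns of polynomials exceed the number of all binary words of length $t$.

Nevertheless, these classes are all learnable with constant permanence, and we find the exact exponent with which the error decreases as the permanence grows. The exponent depends only on the number of hidden variables. The learner forgets its knowledge of the state at suitable times, which resets the degrees, and keeps its knowledge of the parameters.

Let $\mathcal N=\{0,1,2,\ldots\}$. Let $\mathcal A$ be the field of algebraic numbers, coded into $\mathcal N$ so that its operations are computable. Concepts are functions from $\mathcal N$ to $\mathcal A$. Logarithms have base 2. Unless otherwise stated, a learner is a total computable device which predicts $f(x)$ from $f(0),\ldots,f(x-1)$. The following notions are from [3].

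**Definition 1** *Let $\mathcal S$ be a class of concepts and $p$ a nondecreasing function with positive integer values. Then $f\in\mathcal S[p]$ iff every $x$ lies in an interval $I$ with $|I|\ge p(\min I)$ on which $f$ agrees with a member of $\mathcal S$.*

*A learner has* frequency $a$ out of $b$ *on $f$ iff it is correct at least $a$ times in every interval of length $b$. Its* density *on $f$ is the limit inferior of its fraction of correct predictions on $[0,N)$. Its* uniform density *is defined in the same way, using the worst interval of length $N$. A class is* frequency learnable *iff one learner has one frequency $a$ out of $b$, with $a\ge1$, on all its members.*

The permanence is constant unless we say otherwise. A frequency learnable class is also learnable by a martingale [3, Proposition 6]. Every *reasonable* criterion in the sense of [3] requires infinitely many correct predictions. So a class containing all binary functions is not learnable under any reasonable criterion.

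**Definition 2** *Let $d,n,D\ge1$ and $q\ge0$. A* scheme of type $(d,n,D,q)$ *computably assigns to each position $x$ polynomials*

$$T_{x,j}\quad(1\le j\le q),\qquad P_{x,\sigma,i}\quad(\sigma\subseteq\{1,\ldots,q\},\ 0\le i\le d+1).$$

*They have coefficients in $\mathcal A$ and total degree at most $D$ in the* parameters $c_1,\ldots,c_n$ *and the* variables $v_1,\ldots,v_d$. *The $T_{x,j}$ are called* tests.

*A* run *consists of $c\in\mathcal A^n$ and states $v(x)\in\mathcal A^d$ obeying the following rule. Let $\sigma=\{j:T_{x,j}(c,v(x))=0\}$, and let $P_i$ be the value of $P_{x,\sigma,i}$ at $(c,v(x))$. Then $P_0\ne0$ and*

$$v(x+1)=(P_1/P_0,\ldots,P_d/P_0).$$

*The* output *at $x$ is $g(x)=P_{d+1}/P_0$. The* class of the scheme *consists of the output functions of all runs on $\mathcal N$. A run on a finite interval may start there in any state.*

The learner knows the scheme, but sees neither $c$ nor $v(x)$. Since coefficients can be declared to be parameters, one scheme covers all polynomial or rational recurrences of a given dimension and degree. Further examples are linear recurrences whose coefficients are polynomials of bounded degree, counter machines, and recurrent networks with polynomial activations and known computable inputs. Equality tests cannot be replaced by comparisons.

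**Example 3** *Let $g(x)=1$ if $v(x)\ge\frac12$, let $g(x)=0$ otherwise, and let $v(x+1)=2v(x)-g(x)$. As $v(0)$ ranges over the rationals in $[0,1)$, the outputs extend every binary word. So, for every permanence, drift produces all binary functions.*

Throughout we write

$$\theta=\theta(p)=(n/p)^{1/(d+1)},\qquad \lambda=\lceil\log(4D(q+1))\rceil .$$

Several earlier results are related to ours. Lagarias and Reeds [14] and Krawczyk [13] extrapolate polynomial recurrences with visible state. Raman, Subedi and Tewari [19] give combinatorial characterizations for predicting dynamical systems with visible state. Dogariu, Brahmbhatt and Hazan [7] study approximate prediction of nonlinear systems with hidden state.

For rational recurrences with constant coefficients and *symbolic* initial values, Clemente, Donten-Bury, Mazowiecki and Pilipczuk [5, Theorem 6] show that $O(d^3\log(2dD))$ consecutive values determine the next one. Theorem 11 shows that arbitrary initial values behave very differently. For arbitrary initial values, polynomial recurrences with constant coefficients and no tests have a finite mistake bound by Hilbert's basis theorem, but the standard estimate from that argument is Ackermannian [2,5]. The argument does not cover tests or dependence on the position.

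The closest predecessor of our upper bound is the theorem of Favre, Truong and Xie [8, Theorem C] that dominant rational self-maps have entropy zero in the constructible topology. That statement provides neither a rate nor a predictor.

In Section 2 we construct a learner with error rate at most $500\lambda\theta$. In Section 3 we give a scheme on which every learner has error rate at least $\theta/(4(d+1))$. Thus, for fixed $d$, $D\ge2$ and $q$, the permanence needed in the worst case for density $1-\varepsilon$ is

$$\Theta\big(n\,\varepsilon^{-(d+1)}\big)\qquad(\varepsilon\to0).$$

Section 4 treats corrupted data. Section 5 shows how much of the difficulty remains when the recurrence does not depend on the position.

## 2 Learning Algebraic Recurrences

We use the following standard properties of the degree of an affine variety; see Heintz [11]. Irreducible varieties are nonempty and have degree at least 1. Affine space has degree 1.

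**Fact 4** *Let $V\subseteq\mathcal A^n\times\mathcal A^d$ be an irreducible variety.*

*(a) Suppose the polynomial $h$ does not vanish identically on $V$. Then every irreducible component of $V\cap\{h=0\}$ has dimension $\dim V-1$, and the degrees of these components sum to at most $\deg V\cdot\deg h$.*

*(b) Let $Z$ be the Zariski closure of the projection of $V$ to $\mathcal A^n$. Then $Z$ and $Z\times\mathcal A^d$ are irreducible, $\dim Z\le\dim V$, and $\deg(Z\times\mathcal A^d)\le\deg V$.*

We first consider a concept which does not drift. As in [3, Section 6], the learner is asked for its values on an increasing sequence of positions. It is told the correct value after each prediction. Values at skipped positions are not revealed.

**Theorem 5** *Fix a scheme of type $(d,n,D,q)$ and an interval $I$ of length $p$. There is a total strategy, computable uniformly in $I$, which makes at most*

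$$\mu(p)=18\lambda\theta p=18\lambda\, n^{1/(d+1)}p^{d/(d+1)}$$

*errors on every run on $I$ and every increasing sequence of positions in $I$.*

**Proof.** If $1/\theta<2\lambda$, then $\mu(p)>p$ and there is nothing to prove. Otherwise put $R=\lfloor 1/(2\lambda\theta)\rfloor$. Then

$$R\ge 1/(4\lambda\theta),\qquad 1+\lambda R\le1/\theta. \tag{1}$$

We first construct a strategy without regard to computability. It takes a weighted majority [17] of a changing finite collection of experts.

*Experts.* Each expert divides time into *phases*. It stores:

- the first position $x_0$ of its current phase;
- an irreducible variety $V\subseteq\mathcal A^n\times\mathcal A^d$, its conjecture about $(c,v(x_0))$;
- the number $k$ of its errors and the cost $b$ charged to it in this phase;
- its total cost $B$ over all phases.

Its weight is $2^{-B}\deg V$. Initially there is one expert, with $x_0=\min I$, $V=\mathcal A^n\times\mathcal A^d$ and $k=b=B=0$.

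At position $x=x_0+t$, an expert carries out the following symbolic run from $x_0$ to $x$, using its current $V$. Write $(c,a)$ for the coordinates on $V$. States are represented by tuples $G=(G_0,\ldots,G_d)$ of polynomials in $(c,a)$, beginning with $G=(1,a_1,\ldots,a_d)$. For a polynomial $P$ of the scheme, let

$$P^*=G_0^D\,P(c,G_1/G_0,\ldots,G_d/G_0),$$

expanded formally as a polynomial in $c$ and $G$. At each position the expert takes $\sigma$ to be the set of those $j$ for which $T_j^*$ vanishes identically on $V$. With the polynomials selected by $\sigma$, its next tuple is $(P_0^*,\ldots,P_d^*)$.

If the entries of $G$ have degree at most $e\ge1$, then $P^*$ has degree at most $D(e+1)\le2De$. So all starred polynomials up to position $x$ have degree at most $(2D)^{t+1}$.

The expert predicts $y$ at $x$ if $P^*_{d+1}-yP_0^*$ vanishes identically on $V$ and $P_0^*$ does not. There is at most one such $y$. If there is none, it abstains. The strategy predicts a value with the greatest total weight, or 0 if all experts abstain.

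*Updates.* Suppose the value $y$ is revealed at $x$. Each expert which did not predict $y$ has *erred*. For such an expert, list the $q(t+1)$ starred tests of its symbolic run, together with the polynomial $P^*_{d+1}-yP_0^*$ at $x$. Delete from the list those which vanish identically on $V$.

The expert is replaced by one child for each remaining $h$ and each irreducible component $V'$ of $V\cap\{h=0\}$. This child has variety $V'$ and the same $x_0$. Its $k$ is increased by 1, and its $b$ and $B$ are increased by $\lambda(t+1)$.

Finally, after every position $x$, whether asked or skipped, each expert ends its phase if

$$x+1-x_0\ge Rb\qquad\text{or}\qquad k=d+1. \tag{2}$$

It then replaces $V$ by $Z\times\mathcal A^d$ as in Fact 4(b), and sets $x_0=x+1$ and $k=b=0$.

*The total weight decreases.* By Fact 4(a), the degrees of the children of an expert sum to at most

$$(q(t+1)+1)(2D)^{t+1}\deg V\le(2D(q+1))^{t+1}\deg V\le\tfrac12\,2^{\lambda(t+1)}\deg V .$$

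So the children together have at most half the weight of their parent. By Fact 4(b), ending a phase does not increase weight. When the strategy errs, experts holding at least half of the weight err. After $e$ errors of the strategy, the total weight is therefore at most $(3/4)^e$.

*One line of experts survives.* Fix the true run. Call an expert *faithful* if the point $z=(c,v(x_0))$ of that run lies in $V$. The first expert is faithful, and ending a phase preserves faithfulness. We show that a faithful expert which errs has a faithful child.

As long as the symbolic run has selected the same sets $\sigma$ as the true run, induction shows that $G_0(z)\ne0$ and that the quotients $G_i(z)/G_0(z)$ form the true state. There are two cases.

Suppose the two runs select different sets at some position up to $x$, and take the first such position. A starred test which vanishes identically on $V$ vanishes at $z$. So the difference is caused by a starred test which vanishes at $z$ but not identically on $V$.

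Suppose instead that the sets agree through position $x$. Then $P_0^*(z)\ne0$, and $P^*_{d+1}-yP_0^*$ vanishes at $z$. It does not vanish identically on $V$, since otherwise the expert would have predicted $y$.

In both cases some $h$ remaining on the list vanishes at $z$, and a component of $V\cap\{h=0\}$ contains $z$.

*This line has small cost.* Follow one line of faithful experts through $I$. The phases ended by the first condition in (2) are disjoint, so their costs sum to at most $p/R$.

Every phase begins with a variety $Z\times\mathcal A^d$, and the successive varieties $Z$ form a descending chain. After $d+1$ errors in a phase, the variety has dimension $\dim Z-1$. The next $Z$ then has smaller dimension. So at most $n$ phases end by the second condition in (2). At most one further phase is unfinished at the end of $I$.

Next we bound the cost of a single phase. A phase with $b=0$ ends after one position. Hence the first error of a phase occurs at $t=0$ and costs $\lambda$. At a later error we have $t<Rb$, since the phase has not ended. Thus $t+1\le Rb$, and this error multiplies $b$ by at most $1+\lambda R$. There are at most $d$ later errors, so a phase costs at most $\lambda(1+\lambda R)^d$.

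By (1) and $n\theta^{-d}=\theta p$, the final cost satisfies

$$B\le p/R+(n+1)\lambda(1+\lambda R)^d\le4\lambda\theta p+2\lambda\theta p .$$

The faithful expert has weight at least $2^{-B}$. Hence $2^{-B}\le(3/4)^e$, and $e\le3B\le\mu(p)$.

*Computability.* We pass to Littlestone's optimal strategy [16]. For a partial function $\alpha$ from $I$ to $\mathcal A$, define a rank as follows.

- $\rho(\alpha)\ge0$ iff the output of some run on $I$ extends $\alpha$. Otherwise $\rho(\alpha)=-1$.
- $\rho(\alpha)\ge k+1$ iff there are $x\in I$ beyond the domain of $\alpha$ and values $y\ne y'$ such that $\alpha\cup\{(x,y)\}$ and $\alpha\cup\{(x,y')\}$ both have rank at least $k$.

Ranks are at most $p$ and do not increase when $\alpha$ is extended. An adversary can force $\rho(\emptyset)$ errors against any deterministic strategy, so $\rho(\emptyset)\le\mu(p)$.

Since $I$ is finite, each condition on ranks is a first-order statement about $\mathcal A$. Such statements are decidable by quantifier elimination [11]. Given data $\alpha$ with $\rho(\alpha)\ge0$ and a later position $x$, at most one $y$ satisfies $\rho(\alpha\cup\{(x,y)\})=\rho(\alpha)$. Decide whether there is one. If so, find it by search and predict it. In all other cases predict 0. On the output of a run, each error lowers the rank and the rank stays nonnegative. ∎

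The strategy built from experts uses only the polynomials up to the current position, and Fact 4 holds over every algebraically closed field. So, apart from computability, the same bound holds over every field, even if an adversary chooses the polynomials on-line and announces them before each prediction.

We now allow drift.

**Theorem 6** *Let $\mathcal S$ be the class of a scheme of type $(d,n,D,q)$. There is one learner $M$ which, for every constant $p$ and every $f\in\mathcal S[p]$, makes at most $500\lambda\theta p$ errors on every interval of length $p$.*

*In particular, $\mathcal S[p]$ is frequency learnable and martingale learnable if $p>n(500\lambda)^{d+1}$. For every unbounded permanence, computable or not, $M$ has uniform density 1.*

**Proof.** An interval $J$ of length at most $p$ splits into at most two pieces, on each of which $f$ agrees with a concept. To see this, take the longest initial piece of $J$ with this property. Suppose it is followed by a point $x\in J$. The interval which Definition 1 provides for $x$ cannot contain $\min J$. As its length is at least $p$, it contains $\max J$.

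The learner $M_j$ divides $\mathcal N$ into blocks of length $2^j$ and uses Theorem 5 on each block. After $\lfloor\mu(2^j)\rfloor+1$ errors in a block, it discards its data and starts again at the next position. If $2^j\le p$, the last of these errors lies in the second piece of the block. So $M_j$ makes at most $2\mu(p)+1$ errors per block.

We combine the $M_j$ by a version of weight sharing [12]. Initially $M_j$ has weight $w_j=2^{-j-1}$. At position $x$, the learner $M$ follows the weighted plurality of $M_0,\ldots,M_x$. The others count as wrong. Weights change only when $M$ errs. Then $w_j$ is multiplied by $6/5$ if $M_j$ was right and by $3/5$ otherwise, and afterwards $2^{-j-1}/10$ is added.

When $M$ errs, the correct learners hold at most half of the weight. A total weight $W$ therefore becomes at most $\frac9{10}W+\frac1{10}$. So $2^{-j-5}\le w_j\le1$ at all times. If $M$ makes $e$ errors on an interval and $M_j$ counts as wrong $e_j$ times there, then

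$$2^{-j-5}(6/5)^e2^{-e_j}\le1,\qquad\text{and so}\qquad e\le4(e_j+j+5).$$

Take $j=\lfloor\log p\rfloor$. An interval of length $p$ meets at most three blocks of $M_j$. Thus $e_j\le6\mu(p)+3+j$. Using $\theta p\ge\sqrt p$ and $\lambda\ge2$, we obtain

$$e\le24\mu(p)+8\log p+32\le500\lambda\theta p .$$

If $p>n(500\lambda)^{d+1}$, then $e<p$, and $M$ has frequency 1 out of $p$.

For an unbounded permanence, fix any constant $p$. All sufficiently large $x$ lie in intervals of length at least $p$ on which $f$ agrees with a concept. So the bound holds on all sufficiently late intervals of length $p$. As $\theta(p)\to0$, the uniform density is 1. ∎

## 3 Optimality of the Bound

Let $\varphi(y)=y^2-2$. A *chain* is a sequence $y_0,y_1,\ldots$ with $y_0=0$ and $\varphi(y_i)=y_{i-1}$. Thus

$$y_i=\pm\sqrt{2+y_{i-1}}.$$

All terms are real algebraic numbers in $(-2,2)$, so each term has two different possible values given the preceding ones. A chain is therefore unpredictable in this order. On the other hand, its last term determines the earlier ones by polynomial steps. A recurrence can recover the terms in the unpredictable order by storing intermediate results. We use the nested form of checkpointing known from automatic differentiation [9].

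**Theorem 7** *For all $d,n\ge1$ there is a scheme of type $(d,n,2,0)$, without division, whose class $\mathcal S$ has the following property. For every $p\ge n$ and every deterministic learner, computable or not, there is an $f\in\mathcal S[p]$ on which the learner has density at most*

$$1-\frac{\theta}{4(d+1)}.$$

**Proof.** Each position carries one instruction. It copies a variable or parameter into a variable, applies $\varphi$ to a variable, *shows* $v_1$, or does nothing. The output is $v_1$ at a show instruction and 0 elsewhere.

Fix $r\ge2$, and let $v_{d+1}$ stand for one of the parameters. The instruction sequence $\Pi_0$ shows $v_1$ exactly $r$ times. For $1\le k\le d$, the sequence $\Pi_k$ is:

> For $j=1,\ldots,r$: copy $v_{k+1}$ into $v_k$, apply $\varphi$ to $v_k$ exactly $(r-j)r^{k-1}$ times, and execute $\Pi_{k-1}$.

The sequence $\Pi_k$ changes only $v_1,\ldots,v_k$. If it starts with $v_{k+1}=y_{b+r^k}$, then its $j$-th call of $\Pi_{k-1}$ starts with $v_k=y_{b+jr^{k-1}}$. By induction, it shows $y_{b+1},\ldots,y_{b+r^k}$ in this order, each on a *group* of $r$ consecutive positions. Its length $L_k$ satisfies $L_0=r$ and $L_k\le r^{k+1}+rL_{k-1}$. Hence $L_k\le(k+1)r^{k+1}$.

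An *$r$-session* executes $\Pi_d$ once for each of $c_1,\ldots,c_n$ in the role of $v_{d+1}$, and is padded to length exactly $n(d+1)r^{d+1}$. It has $nr^d$ groups. Its output does not depend on the state in which it begins. Choosing the parameters suitably makes it show the terms $y_1,\ldots,y_{r^d}$ of any $n$ chains.

The scheme is a computable succession of stages. Each stage repeats the $r$-session, for one $r$, until it is at least as long as all earlier stages together. Every $r\ge2$ is used in infinitely many stages.

Given $p\ge n$, put $r=\lfloor1/\theta\rfloor+1$. Then $2\le r\le2/\theta$, and an $r$-session has length at least $p$. Cut $\mathcal N$ at the beginnings of all $r$-sessions which begin at or after $p$. Every resulting interval has length at least $p$. So any choice of one concept for each interval gives a function in $\mathcal S[p]$.

On the first interval use any concept. On each later interval, build the $n$ chains of its $r$-session term by term. Choose each term to differ from the learner's prediction at the first position of its group. The data preceding that prediction are already determined, since the session outputs 0 outside its groups. When the chains are complete, their last terms give the parameters of the concept for this interval.

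Let $N$ be the end of a sufficiently late stage using $r$. At least $N/(2(d+1)r)$ of the groups just treated lie below $N$, and each contains an error. The fraction of errors is thus at least $\theta/(4(d+1))$ for infinitely many $N$. ∎

A single unknown parameter already forces the exponent $1/(d+1)$. For probabilistic learners, choosing the less likely of the two values gives half the bound in expectation.

## 4 Drift with Corrupted Data

Theorem 23 of [3] concerns data which agree with a concept only on a set of some density. We now allow such disagreement together with drift. The learner sees an arbitrary function $h$, and is compared with the best $f\in\mathcal S[p]$. Learners in this section are probabilistic.

The *excess* of a learner over $f$ on a finite set is its expected number of errors in predicting $h$ there, minus the number of positions there with $h(x)\ne f(x)$.

We use the following bound for exponential weights [4, Theorem 2.2]. Given $K$ experts and $p$ rounds, a probabilistic learner can keep its expected number of errors within $\sqrt{(p/2)\ln K}$ of that of the best expert. The reduction in (a) follows [1,10], and the use of random labels in (b) follows [1].

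**Theorem 8** *Let $p\ge n$.*

*(a) There is an absolute constant $C$ such that the class $\mathcal S$ of any scheme of type $(d,n,D,q)$ has a probabilistic learner, depending on $p$, with the following property. For all $h$ and all $f\in\mathcal S[p]$, its excess on each block $[ip,(i+1)p)$ is at most $Cp\sqrt{\lambda\theta\log(2p)}$.*

*(b) For the class of Theorem 7 and every probabilistic learner, there are $h$ and $f\in\mathcal S[p]$ such that the excess on $[0,N)$ is at least $N\sqrt\theta/(10(d+1))$ for infinitely many $N$.*

**Proof.** (a): Write $\mu=\mu(p)$. We may assume $\mu<p$, since otherwise the bound is trivial. For each block, take one expert for each division of the block into an initial and a final piece and each set $L$ of at most $2\mu$ positions. There are at most $(p+1)^{2\mu+1}$ experts.

At $x$, such an expert applies the strategy of Theorem 5 to the data $(z,h(z))$, where $z<x$ ranges over the elements of $L$ in the same piece as $x$.

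Choose the division so that $f$ agrees with a concept on each piece. Build $L$ from left to right, including $x$ iff $h(x)=f(x)$ and the expert's prediction at $x$ is wrong. On each piece, the strategy then receives values of one concept and errs on all of them. So $L$ has at most $\mu$ elements in each piece. Outside $L$, this expert errs only where $h\ne f$. Exponential weights gives excess at most

$$2\mu+\sqrt{(p/2)(2\mu+1)\ln(p+1)} .$$

Since $1\le\mu\le\sqrt{\mu p}$ and $\mu=18\lambda\theta p$, this has the required form.

(b): Use $r$ and the intervals from the proof of Theorem 7. Outside the groups treated there, let $h=f$. These positions contribute a nonnegative excess.

Consider the groups in order. Let $y$ and $-y$ be the two possibilities for the next term of the current chain. Choose the $r$ values of $h$ on the group independently and uniformly from $\{y,-y\}$. Let the next term, and hence $f$ on this group, be a most frequent one of these values.

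The learner makes at least $r/2$ errors in expectation. The function $f$ differs from $h$ at $(r-|S|)/2$ positions, where $S$ is a sum of $r$ independent signs. From $\mathbb ES^2=r$, $\mathbb ES^4\le3r^2$ and Hölder's inequality, $\mathbb E|S|\ge\sqrt{r/3}$. So some choice of the values gives excess at least $\sqrt{r/12}$ on the group. Fix it and continue.

At the end $N$ of each sufficiently late stage using $r$, the excess is at least

$$\frac{N}{2(d+1)r}\sqrt{\frac r{12}}\ \ge\ \frac{N\sqrt\theta}{10(d+1)} .\qquad ∎$$

## 5 Restrictions on the Recurrences

The scheme of Theorem 7 receives its instructions from the position. Call a scheme *autonomous* if its polynomials do not depend on $x$. An autonomous scheme has to produce its own instructions.

### 5.1 Autonomous Recurrences with Tests

With equality tests, five additional variables suffice for this task, at the price of a logarithmic delay.

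**Theorem 9** *For every $d\ge6$ there are an autonomous scheme of degree 2 with $d$ variables, and a constant $\gamma_d>0$, such that the class $\mathcal S$ of the scheme has the following property. For every $p\ge2$ and every deterministic learner, there is an $f\in\mathcal S[p]$ on which the learner has density at most*

$$1-\frac{\gamma_d}{p^{1/(d-4)}\log p}.$$

**Proof.** Let $k=d-5$. The variables are $v_1,\ldots,v_k$, four working variables $T,U,W,Z$, and a program counter. Tests on the program counter select the next instruction of the finite program below. Further tests ask whether $Z=0$ and whether $W=1$.

We use parameters with the following values: an integer $\ell\ge1$, which determines $r=2^\ell$; the numbers $\zeta^{r^{i-1}}$ for $1\le i\le k$, where $\zeta$ is a primitive $r^k$-th root of unity; and the term $y_{r^k}$ of a chain. The last parameter is also written $v_{k+1}$.

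An integer $u$ modulo $r^k$ is stored as $\zeta^u$. To test whether $r^i$ divides $u$, for $0\le i\le k$, copy $\zeta^u$ into $W$. Square $W$ exactly $(k-i)\ell$ times, counting down in $Z$, and test whether $W=1$. This takes $O(k\ell)$ steps.

The program stores a round number $t$ in $T$, initially 0, and an integer $u$ in $U$. Each round does the following.

1. For $i=k,\ldots,1$, if $r^{i-1}$ divides $t$:
   - Copy $v_{i+1}$ into $v_i$ and set $u=t+r^{i-1}$.
   - While $r^i$ does not divide $u$, apply $\varphi$ to $v_i$ and increase $u$ by 1.
2. Output $v_1$ and increase $t$ by 1 modulo $r^k$.

All other steps output 0. Every assignment has degree at most 2.

For $0\le t<r^k$, let $e_i$ be the least multiple of $r^{i-1}$ greater than $t$. We claim that $v_i=y_{e_i}$ once index $i$ has been treated in round $t$. This always holds for $i=k+1$. If $r^{i-1}$ does not divide $t$, neither $v_i$ nor $e_i$ has changed since the previous round. Otherwise $u$ runs from $e_i$ to $e_{i+1}$, so $\varphi$ is applied $e_{i+1}-e_i$ times to $y_{e_{i+1}}$. The claim follows, and round $t$ outputs $y_{t+1}$.

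A cycle of $r^k$ rounds has a length $L$ which does not depend on the chain. In one cycle, each index $i$ causes at most $r^{k+1}$ applications of $\varphi$, and index 1 causes exactly $r^k(r-1)/2$. Hence

$$r^{k+1}/4\le L=O(k^2r^{k+1}\ell).$$

Take the least $r=2^\ell$ with $r^{k+1}\ge4p$. Then $L\ge p$, so a new concept may be used on each cycle. Round 0 reloads all the $v_i$ from the parameter. As in Theorem 7, we can therefore force $r^k$ errors in every cycle. Their fraction is $\Omega(1/(k^2r\ell))$, which gives the bound. ∎

### 5.2 Linear Versus Quadratic Recurrences

We finally remove tests as well, and ask for the least permanence which permits any learning. For linear recurrences of order $d$, permanence $2d+1$ suffices [3, Example 12]. It is asked there whether the lower bound can be raised to $2d$. Over the rationals it can.

**Example 10** *Let $\mathcal S$ consist of the rational sequences satisfying a recurrence $g(x+d)=\sum_{j<d}a_jg(x+j)$ with rational coefficients. Then $\mathcal S[2d]$ is not learnable under any reasonable criterion.*

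**Proof.** Divide $\mathcal N$ into blocks of length $2d$. For the values $u_0,\ldots,u_{2d-1}$ on a block, put $H_0=\det(u_{i+j})_{i,j<d}$ and $H_1=\det(u_{i+j+1})_{i,j<d}$. The product $H_0H_1$ is a nonzero polynomial. Choose the values in turn so that each differs from the prediction and the product stays nonzero as a polynomial in the remaining ones. Only finitely many rationals are excluded at each step.

Since $H_0\ne0$, some rational coefficients $a_j$ fit the block. Since $H_1=\pm a_0H_0$, we have $a_0\ne0$. So the block extends backwards to position 0, as well as forwards, to a member of $\mathcal S$. ∎

Let $\mathcal P_d$ be the class of all functions $x\mapsto(F^x(v))_1$. Here $F$ is a polynomial map of degree at most 2 in $d$ variables, and its coefficients and the initial state $v$ are real algebraic numbers.

To prove a lower bound for $\mathcal P_d$, we have to make *every* position unpredictable. So all checkpoints must be maintained in parallel, and without tests. We combine the parallel traversal of hash chains [6] with the extraction of binary digits from roots of unity used by Pohlig and Hellman [18]. A remaining constant delay is removed by interleaving, as in circuit retiming [15].

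**Theorem 11** *There are constants $\gamma,C>0$ such that the following hold for all sufficiently large $d$.*

*(a) If $p\ge2^{Cd}$, then $\mathcal P_d[p]$ is frequency learnable.*

*(b) If $p\le2^{\gamma d}$, then $\mathcal P_d[p]$ contains every binary function, and so is not learnable under any reasonable criterion. This holds even if $F$ is one known map with rational coefficients and only the initial state is unknown.*

**Proof.** (a): Treat the coefficients of $F$ as parameters. Then $\mathcal P_d$ is contained in the class of a scheme of type $(d,\,d\binom{d+2}{2},\,3,\,0)$. Apply Theorem 6.

(b): Fix $m\ge1$ and bits $a_0,\ldots,a_{2^m-1}$. We first build a system with $O(m)$ complex variables which produces these bits periodically, one in each round.

*Checkpoints.* Put $A_t=\sum_{t\le j<2^m}a_j2^j$ and $E(z)=\exp(2\pi iz)$. For an integer $e$, a *checkpoint at $e$ in round $t$* is the pair

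$$(w,\eta)=\big(E(A_t/2^e),\ E(-2^t/2^e)\big).$$

It has three properties.

- If $e=t+1$, then $w=(-1)^{a_t}$, so $a_t=(1-w)/2$.
- The pair $(w^2,\eta^2)$ is the checkpoint at $e-1$ in the same round. We call this operation a *move*.
- The pair $(w(1+a_t(\eta-1)),\eta^2)$ is the checkpoint at $e$ in round $t+1$, because $A_{t+1}=A_t-a_t2^t$. We call this operation an *advance*.

*The state.* For $0\le k\le m$ and $0\le t<2^m$, write

$$t+m-k=2^kj_k+u_k,\qquad 0\le u_k<2^k .$$

At the beginning of round $t$, the system holds:

- the bit $b_k=j_k\bmod2$, for $k<m$;
- the bit $s_k$, which is 1 iff $u_k=2^k-1$, for $k\le m$;
- a checkpoint $X_k$ at $2^k(j_k+3)-m-2$, for $k\le m$;
- a checkpoint $Y_k$ at $2^k(j_k+4)-m-2+(2^k-u_k)b_k$, for $k<m$.

It also holds an unchanging copy of all these values for $t=0$. Note that $X_0$ is at $t+1$, that $s_0=1$, and that $s_m=1$ iff $t=2^m-1$.

*A round.* Each of the following steps is performed simultaneously for all $k<m$.

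1. Read $a_t$ from $X_0$ and advance all checkpoints, including $X_m$.
2. If $b_k=1$, move $Y_k$.
3. If $s_k=1$, copy $Y_k$ into $X_k$.
4. If $s_k=1$, copy $X_{k+1}$ into $Y_k$ and replace $b_k$ by $1-b_k$.
5. Replace $s_{k+1}$ by $s_k(1-b_k)$.
6. If $s_m$ was 1 at the beginning of the round, restore the values for $t=0$.

We check that a round with $t+1<2^m$ produces the state described for $t+1$. The place of $X_m$ is correct because $j_m=0$ throughout. Let $k<m$.

If $s_k=0$, then $j_k$ stays the same and $u_k$ increases by 1. So $X_k$ and $b_k$ need no change, and step 2 puts $Y_k$ in the right place.

If $s_k=1$, then the new values of $j_k$ and $u_k$ are $j=j_k+1$ and 0. After step 2, $Y_k$ is at $2^k(j+3)-m-2$. So step 3 puts $X_k$ in the right place. Thus all the $X_k$ are correct before step 4. Since $t+1+m-(k+1)=2^kj-1$, the new value of $j_{k+1}$ is $\lceil j/2\rceil-1$. Hence $X_{k+1}$ is now at

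$$2^{k+1}(\lceil j/2\rceil+2)-m-2=2^k(j+4)-m-2+2^k(j\bmod2).$$

This is the required new place of $Y_k$, so step 4 is correct.

Finally, the new $s_{k+1}$ should be 1 iff $2^{k+1}$ divides $t+1+m-k$. This holds iff the old $s_k$ is 1 and the new $b_k$ is 0. So step 5 is correct.

*One bit at every position.* A conditional assignment of $y$ to $z$, controlled by a bit $s$, is the polynomial assignment $z\leftarrow z+s(y-z)$. Thus every new value in a round is given by an arithmetic expression of size bounded independently of $m$. Using $O(m)$ further variables for intermediate results, a round is a succession of $\tau$ maps $\Phi_0,\ldots,\Phi_{\tau-1}$ of degree at most 2. Here $\tau$ is an absolute constant. The maps have rational coefficients and do not depend on the bits $a_t$.

On $\tau$ blocks of variables define

$$F(z_0,\ldots,z_{\tau-1})=\big(\Phi_{\tau-1}(z_{\tau-1}),\ \Phi_0(z_0),\ \ldots,\ \Phi_{\tau-2}(z_{\tau-2})\big).$$

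This map circulates $\tau$ independent copies of the system. Give each copy its own word of $2^m$ bits. Start copy 0 in block 0, at the beginning of round 0. For $0<i<\tau$, start copy $i$ in block $\tau-i$, after the first $\tau-i$ maps of its last round.

At position $\tau t+i$, with $0\le i<\tau$, block 0 then holds copy $i$ at the beginning of round $t\bmod2^m$. Its current bit is an affine function of one variable. An affine change of coordinates makes this bit the first coordinate.

All initial values are algebraic. Separating real and imaginary parts gives a real quadratic map with rational coefficients in $O(m)$ variables. By varying its initial state, we obtain every binary function of period $\tau2^m$.

For large $d$, choose $m\ge\gamma d$ such that at most $d$ variables are used. This is possible for a suitable constant $\gamma>0$. On any interval of length $p\le2^m$, every binary function agrees with one of period $\tau2^m$. So $\mathcal P_d[p]$ contains all binary functions. ∎

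## 6 Concluding Remarks

Theorem 5 also bounds the variety of behavior of a recurrence. A binary word is determined by the positions at which a fixed strategy with binary predictions errs. So a scheme produces at most $(p+1)^{\mu(p)}$ binary words on an interval of length $p$. For a fixed scheme this is $\exp(O(p^{d/(d+1)}\log p))$. The output may record whether an orbit lies in a given constructible set. For rational maps of affine space, this gives a rate of growth to accompany the zero-entropy theorem of [8].

Two questions remain open. First, our learners use quantifier elimination, and we make no claim about their efficiency. Second, the upper bounds include all recurrences over the integers and the rationals, but the nonlinear lower bounds use algebraic numbers of large degree. This is so even in Theorem 11, where the visible values are bits. We do not know whether quadratic recurrences with rational coefficients and rational initial states also require exponential permanence.
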